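# A Two-Thirds Law Links Optimal Discrimination and Optimal Reconstruction in Population Codes with Additive Gaussian Noise

Claude

*Autonomous unpublished manuscript*

Keywords: Population Coding, Neurometric Function, Minimum Mean Squared Error, Fisher Information, Tuning Width

## Abstract

A population code can be judged by how well an ideal observer reconstructs the stimulus or by how well it tells two stimuli apart. We relate these tasks for a circular stimulus and Gaussian noise with any stimulus-independent covariance. Let $W$ be the area under the neurometric function, weighted by the squared stimulus difference. We prove that every decoder has worst-case mean squared error at least $cW^{2/3}$, where $c>0$ is an absolute constant. In any family of such codes that is closed under stepwise resampling of the stimulus axis, the least mean squared error equals the two-thirds power of the least $W$, up to absolute constants. This holds for every population size and decoding time. For smooth rotation-invariant codes we obtain a necessary and sufficient condition for Fisher information to be asymptotically accurate. For dense populations with smooth, compactly supported tuning, the best width for reconstruction is asymptotically three times the width that minimizes the unweighted area. For independent Poisson neurons whose rates vary by at most a factor of 5/4, the law holds with exponent $2/3+o(1)$. Unrestricted Poisson populations obey no such law.

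## Introduction

Theories of optimal population coding need a measure of performance. The minimum mean squared error (MMSE) of an ideal observer is a natural choice, but it is hard to analyze because all stimuli compete to explain each response. Fisher information is easy to compute, yet the codes that optimize it can be very poor at short decoding times (1–3).

Berens et al. (1) proposed the neurometric function as an alternative. It gives the ideal observer's error in a choice between two stimuli as a function of their difference. In their simulations, the area under this function ranked tuning widths and correlation structures much as the MMSE did. They also traced the failure of Fisher information to a pedestal of errors in coarse discrimination. Their study raises a general question: can the best code for reconstruction be found by looking at only two stimuli at a time?

The classical bounds do not answer it. The binary Ziv–Zakai bound (4, 5) converts a pedestal $P$ into a reconstruction error of order at least $P$, which accounts for a single distant competitor. The union bound (6) adds up all competitors, but it overcounts when they win on the same trials. The two can differ by a factor as large as the number of distinguishable stimuli. Burnashev (7) found the correct exponential rate for one problem, the optimum over all signals of a given energy. Neural populations face other constraints, on their size, firing rates, tuning shapes and correlations.

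Here we close the gap up to absolute constants for additive Gaussian noise. The key is that the union bound cannot overcount by much on stimuli that are spaced more widely than the reconstruction error. We use this to show that the two optimization problems are equivalent under any constraints that survive resampling of the stimulus axis. We then turn to Fisher information, tuning width and Poisson noise.

## Results

### Weighting the neurometric function

The stimulus $\theta$ is uniform on a circle of length $2\pi$, and $|\theta-\theta'|$ is distance along the circle. If $p_\theta$ is the response density, the minimum discrimination error is

$$\mathrm{MDE}(\theta,\theta')=\tfrac12\int\min(p_\theta,p_{\theta'}).$$

The neurometric function $\mathrm{MDE}(\Delta)$ is the average of $\mathrm{MDE}(\theta,\theta+\Delta)$ over $\theta$. Its area over $[0,\pi]$ is the IMDE of ref. 1, where the possibility of weighting this area is also noted. We use

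$$W=\int_0^\pi\Delta^2\,\mathrm{MDE}(\Delta)\,d\Delta. \tag{1}$$

A *Gaussian code* has arbitrary tuning functions and Gaussian noise with an arbitrary stimulus-independent covariance (Materials and Methods). The letters $c$ and $C$ denote positive absolute constants. All proofs are in SI Text.

### A lower bound on the reconstruction error

**Theorem 1.** *Suppose that a decoder $\hat\theta$ for a Gaussian code has mean squared error at most $\delta^2$ at every stimulus. Then, for $C\delta\le x\le\pi/2$,*

$$\Pr(|\hat\theta-\theta|\ge x)\ \ge\ \frac{c}{\delta}\int_{2x}^{\pi}\mathrm{MDE}(\Delta)\,d\Delta. \tag{2}$$

*Moreover,*

$$\delta^2\ \ge\ c\,W^{2/3}. \tag{3}$$

Eq. 2 says that a code with accuracy $\delta$ has about $1/\delta$ separate ways to make a large error, whatever its geometry. A pedestal $P$ therefore contributes about $P/\delta$ to the squared error, which forces $\delta^3\ge cP$.

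### Optimal discrimination and optimal reconstruction

To form a *staircase* of a code, choose stimuli $\theta_1,\dots,\theta_n$ in cyclic order, with repetitions allowed. Divide the circle into $n$ equal arcs and use the response distribution of $\theta_j$ on the whole of arc $j$. A family of codes is *closed* if it contains all staircases of its members.

Staircases preserve the population size $N$, the decoding time $T$ and the noise covariance. They respect bounds on individual rates, on the total rate at each stimulus and on the number of peaks of each tuning function. Any combination of these constraints therefore defines a closed family. We write $\mathrm{MMSE}^*$ and $W^*$ for the infima over a family.

**Theorem 2.** *(a) For any noise model, a code with weighted area $W>0$ has a staircase whose MMSE is at most $4W^{2/3}$.*

*(b) A Gaussian code with MMSE equal to $M$ has a staircase whose weighted area is at most $CM^{3/2}$.*

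*Consequently, every closed family of Gaussian codes satisfies*

$$c\,(W^*)^{2/3}\ \le\ \mathrm{MMSE}^*\ \le\ 4\,(W^*)^{2/3}. \tag{4}$$

Thus a code that is optimal for either task has a staircase that is optimal for the other, up to an absolute factor. The family may contain several covariance matrices, so this covers joint optimization of tuning and correlations. Part (b) also shows that a Gaussian code with $\mathrm{MDE}(\theta,\theta')\ge P$ for all pairs has $\mathrm{MMSE}\ge cP^{2/3}$.

### When Fisher information is accurate

Call a Gaussian code *homogeneous* if it is continuously differentiable and $\mathrm{MDE}(\theta,\theta')$ depends only on $|\theta-\theta'|$. Its Fisher information $J$ is then constant. The neurometric function predicted from $J$ is $Q(\sqrt J\Delta/2)$, where $Q$ is the standard normal tail. Define

$$\Lambda=J^{3/2}W,\qquad \Lambda_0=\int_0^\infty x^2Q(x/2)\,dx=\tfrac83\sqrt{2/\pi}.$$

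**Theorem 3.** *Every homogeneous Gaussian code with $J\ge1$ satisfies*

$$c\,\Lambda^{2/3}\ \le\ J\cdot\mathrm{MMSE}\ \le\ 6\Lambda. \tag{5}$$

*Along any sequence of such codes with $J\to\infty$,*

$$J\cdot\mathrm{MMSE}\to1\quad\text{if and only if}\quad\Lambda\to\Lambda_0. \tag{6}$$

Tuning, correlations, $N$ and $T$ may all change along the sequence. Berens et al. compared the pedestal with the area of the initial part of the neurometric function, which is of order $J^{-1/2}$. For reconstruction, eq. 6 requires much more: the pedestal must be small compared with $J^{-3/2}$.

### Optimal tuning function width

Consider a dense population with additive white Gaussian noise and a smooth, compactly supported tuning profile of width $w$. Let $\Gamma\propto NT$ be its total signal strength, normalized as in Materials and Methods.

**Corollary 1.** *In this model, as $\Gamma\to\infty$, the widths that minimize the three measures satisfy*

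$$w_{\mathrm{IMDE}}\sim\frac{\log\Gamma}{\Gamma},\qquad w_W\sim w_{\mathrm{MMSE}}\sim\frac{3\log\Gamma}{\Gamma}.$$

*The least MMSE is $\Gamma^{-2+o(1)}$. At $w_{\mathrm{IMDE}}$, the MMSE is at least $\Gamma^{-2/3-o(1)}$.*

The IMDE also favored narrower tuning than the MMSE in the simulations of ref. 1, which used a different noise model. In the present model the weight $\Delta^2$ removes this bias.

### Poisson neurons

A *low-contrast Poisson code* consists of independent Poisson neurons, each with a positive minimal rate and a maximal rate at most $5/4$ times as large.

**Theorem 4.** *For each $\varepsilon\in(0,1)$ there is a constant $C_\varepsilon$ such that the following holds for all low-contrast Poisson codes. If a decoder has mean squared error at most $\delta^2$ at every stimulus, then $W\le C_\varepsilon\delta^{3-\varepsilon}$. If the MMSE is $M$, some staircase has weighted area at most $C_\varepsilon M^{(3-\varepsilon)/2}$. Hence, uniformly over closed families of such codes,*

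$$\mathrm{MMSE}^*=(W^*)^{2/3+o(1)}\qquad\text{as }W^*\to0.$$

This determines the best error exponent when each neuron fires rarely within the decoding window.

**Corollary 2.** *Fix $0<f_0<f_1\le\frac54f_0$. Optimize over all tuning functions of $N$ independent Poisson neurons with rates in $[f_0,f_1]$. As $T\to0$ and $NT\to\infty$,*

$$\mathrm{MMSE}^*=\exp\left[-(1+o(1))\,\tfrac16NT\left(\sqrt{f_1}-\sqrt{f_0}\right)^2\right].$$

Some restriction on contrast is needed in Theorem 4. Let $A\ge1$ and divide the circle into $N\ge e^A$ equal arcs. In the ON code, neuron $j$ has mean count $A$ on arc $j$ and is silent elsewhere. In the OFF code (compare ref. 8), it is silent on arc $j$ and has mean count $A$ elsewhere. Corresponding staircases of these codes have identical neurometric functions. Yet their best reconstruction errors are at most $Ce^{-A}$ for ON and at least $ce^{-2A/3}$ for OFF.

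## Discussion

For additive Gaussian noise, our results justify the use of neurometric functions to study optimal coding. Within a closed family, comparisons between pairs of stimuli determine the best reconstruction error up to a constant factor, and they yield a code that attains it. This requires no limit of many neurons or long decoding times.

The results have three main limitations. First, the constant $c$ supplied by our proof is far too small for numerical use. The lower bounds determine scaling laws and limits, such as eq. 6 and the two corollaries, in which $c$ does not appear. Second, we do not cover Gaussian noise with stimulus-dependent covariance, which is the main model simulated in ref. 1. A variance-stabilizing transformation makes such noise only approximately additive (9). Third, we do not claim that the contrast $5/4$ is the largest possible in Theorem 4.

## Materials and Methods

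### Population model

A Gaussian code has response $\mathbf r\sim\mathcal N(T\mathbf f(\theta),\Sigma)$, with measurable tuning functions $\mathbf f$ and positive definite $\Sigma$. Whitening gives

$$y=s(\theta)+z,\qquad s=T\,\Sigma^{-1/2}\mathbf f,$$

with $z$ standard normal. Then $\mathrm{MDE}(\theta,\theta')=Q(\|s(\theta)-s(\theta')\|/2)$ and $J=\|ds/d\theta\|^2$. We also allow $s$ to take values in a separable Hilbert space, with $z$ white noise and densities taken relative to the law of $z$.

The cosine-power tuning functions of ref. 1 give a homogeneous code when the exponent $k$ is an integer, the $N>2k$ preferred stimuli are equally spaced and $\Sigma$ is circulant.

The dense population has $s(\theta)(\phi)=\sqrt\Gamma\,g((\theta-\phi)/w)$ in $L^2$ of the circle, with $0<w\le1$. The fixed profile $g$ is twice continuously differentiable and supported in $[-\frac12,\frac12]$, with $\int g^2=4$.

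A low-contrast Poisson code has mean counts $\lambda_i(\theta)=Tf_i(\theta)\in[b_i,\frac54b_i]$, where $b_i>0$.

### Reconstruction error

The MMSE is the least value of $\mathrm E|\hat\theta-\theta|^2$. Decoders may be randomized. We treat a decoder's random seed as an additional, independent part of the response.

# Supporting Information

## SI Text

We show (i) that a weakened response can be used to simulate the full response, (ii) that it therefore identifies well-separated stimuli and (iii) that this makes the union bound tight. The results of the main text are then derived in order.

### Preliminary remarks

We write $P_\theta$ for the law of the response. For a pair $\theta,\theta'$ we abbreviate the densities by $p,p'$ and the whitened means by $s,s'$. The *overlap law* of the pair has density $\min(p,p')/(2\,\mathrm{MDE})$. For a Gaussian code it is the law of

$$y=\tfrac12(s+s')+z_\perp+\xi e. \tag{S1}$$

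Here $e$ is a unit vector along $s'-s$, and $z_\perp$ is standard normal orthogonal to $e$. The variable $\xi$ is independent of $z_\perp$, with density proportional to $\varphi(\xi)\omega(\xi)$, where $\varphi$ is the standard normal density and $\omega(\xi)=e^{-\|s-s'\||\xi|/2}$.

Lemmas 1–3 concern finitely many stimuli. In the Gaussian case we may therefore project onto the span of their means and treat the remaining noise as a random seed.

We use Girsanov's theorem for bounded drifts and for bounded changes of spike intensity. We also use Watanabe's theorem that counting processes with deterministic intensities and no common jumps are independent Poisson processes (10).

### Simulating the response from a weak response

For a Gaussian code, the *weak response* is $X=as(\theta)+z$ with $a=12/25$. For a low-contrast Poisson code, fix any $a\in[0.49,0.51]$. The weak response then consists of independent Poisson counts with means $g_i(\theta)=b_i^{1-a}\lambda_i(\theta)^a$.

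**Lemma 1.** *There is an absolute $\gamma>0$ with the following property in both models. For every set $A$ of $n$ stimuli there is a randomized map $X\mapsto Y$ such that, for all $\theta\in A$ and all events $E$,*

$$\Pr{}_\theta(Y\in E)\le\left(n^{1.9}P_\theta(E)\right)^\gamma. \tag{S2}$$

*Proof.* We construct $Y$ and, for each $\theta\in A$, a density $R$ such that $Y$ has law $P_\theta$ after reweighting by $R$. We then show that

$$\mathrm E\,R^{-\rho}\le n^{\kappa\rho} \tag{S3}$$

for absolute constants $\rho>0$ and $\kappa\le1.9$. With $\gamma=\rho/(1+\rho)$, Hölder's inequality gives

$$\Pr{}_\theta(Y\in E)\le(\mathrm E\,R\,1_{Y\in E})^\gamma(\mathrm E\,R^{-\rho})^{1-\gamma}\le(n^\kappa P_\theta(E))^\gamma.$$

Eq. S2 remains true when $\gamma$ is decreased, so one value serves both models.

*Gaussian noise.* For $u\in[0,1]$, let $X_u$ be $uX$ plus an independent standard Brownian bridge. Then $X_u=asu+B_u$, where $s=s(\theta)$ and $B$ is a standard Brownian motion. Let $\pi_u$ be the posterior on $A$ given the path up to time $u$, starting from the uniform prior. Let $m_u$ be the corresponding posterior mean of the signal. Put $t=1-a$ and

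$$Y=X+t\int_0^1m_u\,du=s+B_1-t\int_0^1(s-m_u)\,du.$$

The first expression does not involve $\theta$. Define

$$U=\int_0^1\langle s-m_u,dB_u\rangle,\qquad\tau=\int_0^1\|s-m_u\|^2du.$$

By Girsanov's theorem, reweighting by $R=\exp(tU-t^2\tau/2)$ gives $Y$ the law $P_\theta$.

By Itô's formula, the log-likelihood of the mixture over $A$ has differential $a\langle m_u,dX_u\rangle-a^2\|m_u\|^2du/2$. Subtracting it from the log-likelihood of $\theta$ gives

$$aU+a^2\tau/2=\log(n\pi_1(\theta))\le\log n.$$

Take $\kappa=3/2$, $\rho=1/24$ and $v=\rho(t+\kappa a)$. Then

$$-\rho\log R=\left[-vU-\frac{v^2\tau}2\right]+\kappa\rho\left[aU+\frac{a^2\tau}2\right]+\frac{\rho\tau}2\left[\rho(t+\kappa a)^2+t^2-\kappa a^2\right].$$

The last bracket is $1.5376/24+0.2704-0.3456<0$. The second is at most $\log n$. The exponential of the first has mean one. This proves eq. S3.

*Poisson noise.* Scatter the observed spikes uniformly over $[0,1]$ to obtain Poisson processes, and define $\pi_u$ as before. We suppress the neuron index and write $\lambda,g$ for the values at $\theta$. Let $\bar g$ be the mean weak rate under $\pi_{u-}$, and define $\bar\lambda\in[b,\frac54b]$ by $\bar g=b^{1-a}\bar\lambda^a$.

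Add extra spikes at rate $\nu=\bar\lambda-\bar g\ge0$, and let $Y$ be the total counts. The total intensity is $\mu=g+\nu$. Let $R_u$ be the density process that multiplies both intensities by $\lambda/\mu$, and put $R=R_1$. After reweighting, the total intensity is $\lambda$, so $Y$ has law $P_\theta$.

The process $\log R_u$ jumps by $\log(\lambda/\mu)$ at every spike and has drift $\mu-\lambda$ per neuron. The process $\log(n\pi_u(\theta))$ jumps by $\log(g/\bar g)$ at observed spikes and has drift $\bar g-g$ per neuron. Take $\kappa=1.9$ and $Z_u=R_u^{-\rho}(n\pi_u(\theta))^{-\kappa\rho}$. Each neuron contributes

$$F(\rho)=g\left[(\mu/\lambda)^\rho(\bar g/g)^{\kappa\rho}-1\right]+\nu\left[(\mu/\lambda)^\rho-1\right]+\rho(\lambda-\mu)+\kappa\rho(g-\bar g)$$

to the expected relative growth rate of $Z$. We have $F(0)=0$ and

$$F'(0)=K(\mu,\lambda)-\kappa K(g,\bar g),\qquad K(x,y)=x\log(x/y)-x+y.$$

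The quantity $K(x,y)$ lies between $(x-y)^2/(2\max(x,y))$ and $(x-y)^2/(2\min(x,y))$.

By the mean value theorem, $g-\bar g=\sigma(\lambda-\bar\lambda)$ with $0.437\le a(5/4)^{a-1}\le\sigma\le a$. Hence $\lambda-\mu=(1-\sigma)(\lambda-\bar\lambda)$. Also $\mu,\lambda\ge b$ and $g,\bar g\le1.121b$. Therefore

$$K(\mu,\lambda)\le1.121\left(\frac{1-\sigma}{\sigma}\right)^2K(g,\bar g)\le1.87\,K(g,\bar g).$$

It follows that $F'(0)\le-c(\lambda-\bar\lambda)^2/b$. Both $|\log(\mu/\lambda)|$ and $|\log(g/\bar g)|$ are at most $|\lambda-\bar\lambda|/b\le1/4$, so $F''\le C(\lambda-\bar\lambda)^2/b$ on $[0,1]$.

Thus $F(\rho)\le0$ for a small absolute $\rho>0$. For this $\rho$, $Z$ is a nonnegative supermartingale with $Z_0=1$. Since $R^{-\rho}\le n^{\kappa\rho}Z_1$, eq. S3 follows. ∎

### Identifying separated stimuli

The exponent 1.9 in eq. S2 is smaller than the exponent 2 in Chebyshev's inequality. This lets us shrink the set of candidate stimuli repeatedly, using the same weak response each time.

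**Lemma 2.** *There is an absolute $L\ge1$ with the following property in both models. Let $S$ be a set of stimuli at mutual distances at least $L\delta$. Suppose that a decoder $\hat\theta$ of the full response has mean squared error at most $\delta^2$ at each point of $S$. Then a randomized classifier identifies each $\theta\in S$ from the weak response with probability at least $15/16$.*

*Proof.* Put $k_j=2^{(41/40)^j}$ and $\ell_j=L\delta k_j/4$, so that $\ell_0=L\delta/2$. For each $j\ge1$, choose a maximal $\ell_j$-separated set of centers on the circle. The *window* of a center consists of the points of $S$ at distance less than $2\ell_j$ from it. A window has at most $k_j+1\le2k_j$ points. Each stimulus belongs to at most four windows of level $j$.

For each nonempty window, apply the map of Lemma 1 to $X$ and then apply $\hat\theta$. Suppose that the window has level $j$ and contains $\theta$. By eq. S2 and Chebyshev's inequality, its estimate misses $\theta$ by $\ell_{j-1}$ or more with probability at most

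$$\left((2k_j)^{1.9}\,\frac{16}{L^2k_{j-1}^2}\right)^\gamma\le\left(\frac{64}{L^2}\,k_{j-1}^{-1/20}\right)^\gamma.$$

The probability that any window containing $\theta$ misses in this way is therefore at most

$$4(64/L^2)^\gamma\sum_{j\ge0}k_j^{-\gamma/20}.$$

The series converges. Choose $L$ so that this bound is at most $1/16$.

The classifier starts with an arbitrary estimate at a level $j\ge1$ with $\ell_j>\pi$. At level $j$, it picks a center at distance less than $\ell_j$ from the current estimate. It adopts the estimate of that center's window (anything, if the window is empty) and moves to level $j-1$.

Outside the exceptional event, induction shows that each chosen window contains $\theta$ and that the estimate at level $j$ has error less than $\ell_j$. The point of $S$ nearest to the final estimate is then $\theta$. ∎

### Tightness of the union bound

**Lemma 3.** *Let $S$ and $\hat\theta$ be as in Lemma 2, with $|S|=n$. For a Gaussian code and every $x>0$,*

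$$\sum_{\theta,\theta'\in S:\ |\theta-\theta'|\ge2x}\mathrm{MDE}(\theta,\theta')\le2\sum_{\theta\in S}P_\theta(|\hat\theta-\theta|\ge x). \tag{S4}$$

*Consequently,*

$$\sum_{\theta,\theta'\in S}|\theta-\theta'|^2\,\mathrm{MDE}(\theta,\theta')\le8n\delta^2. \tag{S5}$$

*For a low-contrast Poisson code, eq. S5 holds with right-hand side $C_\varepsilon n\delta^{2-\varepsilon}$.*

*Proof.* The idea is that a response which confuses two stimuli contains a weak response to each. Given one of the stimuli, it reveals the other. Different competitors of a stimulus must therefore win on mostly different trials.

*Gaussian noise.* Put $\alpha=24/25$ and $\beta=7/25$, so that $\alpha/2=a$ and $\alpha^2+\beta^2=1$. Let $\chi_\theta(v)$ be the probability that the classifier of Lemma 2 returns $\theta$ on input $\alpha v+\beta z'$, where $z'$ is fresh standard normal noise. Define

$$k_{\theta\theta'}(y)=\chi_{\theta'}(y-s/2)\,\chi_\theta(y-s'/2).$$

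Since $\sum_\theta\chi_\theta=1$, every row and column of $k(y)$ sums to at most one.

Let $y$ have the overlap law of eq. S1. Then $\alpha(y-s/2)+\beta z'$ equals $as'$ plus noise. This noise is standard normal, except for an independent component $\alpha\xi+\beta\langle z',e\rangle$ along $e$.

Let $\varphi_\beta$ be the centered normal density with variance $\beta^2$. Because $\varphi(\xi)\varphi_\beta(u-\alpha\xi)=\varphi(u)\varphi_\beta(\xi-\alpha u)$, the density of that component at $u$, divided by $\varphi(u)$, is

$$\frac{\int\omega(\xi)\varphi_\beta(\xi-\alpha u)\,d\xi}{\int\omega\varphi}\le\frac{\int\omega\varphi_\beta}{\int\omega\varphi}\le\frac1\beta<4.$$

The first inequality holds because a convolution of symmetric unimodal functions is largest at zero.

Each factor of $k_{\theta\theta'}$ thus has mean at least $1-4/16$ under the overlap law. Their product has mean at least $1/2$, which means that

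$$\int\min(p,p')\,k_{\theta\theta'}\ge\mathrm{MDE}(\theta,\theta').$$

If $|\theta-\theta'|\ge2x$, then $\hat\theta$ is at distance at least $x$ from one of the two stimuli. Hence

$$\mathrm{MDE}(\theta,\theta')\le\int p\,k_{\theta\theta'}1_{|\hat\theta-\theta|\ge x}+\int p'\,k_{\theta\theta'}1_{|\hat\theta-\theta'|\ge x}.$$

Summing over pairs gives eq. S4. Multiplying eq. S4 by $8x$ and integrating over $x>0$ gives eq. S5.

*Poisson noise.* We may assume $n\ge2$, so that $\delta\le\pi$ and $n\le2\pi/\delta$. For a pair with mean counts $\lambda,\lambda'$, put $V=\sum_i(\sqrt{\lambda_i}-\sqrt{\lambda_i'})^2$. Then $\mathrm{MDE}\le\int\sqrt{pp'}=e^{-V/2}$. Pairs with $V>V_0:=6\log(2\pi/\delta)$ therefore contribute at most $n\delta^2$ in total.

For a remaining pair, put $l=\log(p'/p)$ and $H(a)=\int p^{1-a}p'^a$. The law $q_a=p^{1-a}p'^a/H(a)$ is Poisson with means $\lambda_i^{1-a}\lambda_i'^a$. The first two derivatives of $\log H$ are the mean and variance of $l$ under $q_a$. The variance is

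$$\sum_i\lambda_i^{1-a}\lambda_i'^a\log^2(\lambda_i'/\lambda_i)\le5V.$$

A neuron with $\log(\lambda_i'/\lambda_i)=u\ne0$ contributes a convex term to $\log H$, minimized at

$$a=\frac12+\frac1u\log\frac{\sinh(u/2)}{u/2}.$$

This is within $|u|/24<0.01$ of $1/2$. Hence $\log H$ has a stationary point in $[0.49,0.51]$.

Fix a grid in this interval with spacing at most $1/V_0$ and at most $V_0$ points. For each pair, choose the grid point $a$ nearest to the stationary point. Under $q_a$, the mean of $l$ has modulus at most 5. By Chebyshev's inequality, $|l|\le l_0:=5+2\sqrt{5V_0}$ with probability at least $3/4$.

Now keep each spike of neuron $i$ with probability $(b_i/\lambda_i)^{1-a}$. This operation depends only on $\theta$ and $a$, and it turns $q_a$ into the weak response to $\theta'$. Let $\chi_{\theta,a}(\theta'|y)$ be the probability that the classifier then returns $\theta'$. Put

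$$k_{\theta\theta'}(y)=\chi_{\theta,a}(\theta'|y)\,\chi_{\theta',1-a}(\theta|y).$$

The row and column sums of $k$ are at most $V_0$, and $k_{\theta\theta'}$ has mean at least $7/8$ under $q_a$. On $\{|l|\le l_0\}$ we have $\min(p,p')\ge e^{-l_0}H(a)q_a$. Since $H(a)\ge2\,\mathrm{MDE}$,

$$\int\min(p,p')\,k_{\theta\theta'}\ge e^{-l_0}\,\mathrm{MDE}(\theta,\theta').$$

Multiply by $|\theta-\theta'|^2\le2|\hat\theta-\theta|^2+2|\hat\theta-\theta'|^2$ and sum. The remaining pairs contribute at most $4V_0e^{l_0}n\delta^2\le C_\varepsilon n\delta^{2-\varepsilon}$. ∎

### Proof of Theorem 1

If $L\delta>1$, the range of $x$ in eq. 2 is empty for $C\ge2L$, and eq. 3 follows from $W\le\pi^3/6$.

Otherwise, divide the circle into $\lfloor2\pi/(L\delta)\rfloor$ equal arcs, of length $h\in[L\delta,2L\delta]$. Mark each arc independently with probability $1/2$. Keep the marked arcs whose clockwise neighbor is unmarked, and let $S$ consist of one uniform random point from each kept arc.

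The set $S$ is $L\delta$-separated. Each arc is kept with probability $1/4$. Two distinct nonadjacent arcs are both kept with probability $1/16$. For $x\ge h$, the expectation of eq. S4 is therefore

$$\frac{4\pi}{16h^2}\int_{2x}^\pi\mathrm{MDE}(\Delta)\,d\Delta\le\frac\pi h\Pr(|\hat\theta-\theta|\ge x).$$

This is eq. 2. Integrating it gives, for $2h\le\Delta_0\le\pi$,

$$\int_{\Delta_0}^\pi\Delta^2\,\mathrm{MDE}(\Delta)\,d\Delta\le16h\,\mathrm E\left[|\hat\theta-\theta|^2\,1_{2|\hat\theta-\theta|\ge\Delta_0}\right]. \tag{S6}$$

With $\Delta_0=2h$ we obtain $W\le(2h)^3/6+16h\delta^2\le C\delta^3$. ∎

### Proof of Theorem 2

(a) Since $W^{1/3}<\pi$, there is an $n$ with $h=2\pi/n\in[W^{1/3},2W^{1/3}]$. Choose each $\theta_j$ independently and uniformly from arc $j$. Decode the resulting staircase by maximum likelihood among the $\theta_j$.

The probabilities of mistaking $j$ for $k$ and $k$ for $j$ sum to at most $2\,\mathrm{MDE}(\theta_j,\theta_k)$. Let $j$ be the arc containing $\theta$. Averaging over the stimulus, the response and the staircase gives

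$$\mathrm E|\hat\theta-\theta_j|^2\le\frac{4\pi W}{nh^2}=\frac{2W}h,\qquad\mathrm E|\theta-\theta_j|^2\le\frac{h^2}6.$$

By Minkowski's inequality, some staircase has root mean squared error at most $h/\sqrt6+\sqrt{2W/h}$. This expression is convex in $h$ and less than $2W^{1/3}$ at both ends of the allowed interval.

(b) Put $\delta^2=2M$. By Markov's inequality, the optimal decoder has mean squared error at most $\delta^2$ on a set of stimuli of length at least $\pi$. Let $\theta_1,\dots,\theta_n$ be a maximal $L\delta$-separated subset of this set, in cyclic order. Maximality gives $2L\delta n\ge\pi$. The arcs of the corresponding staircase thus have length $h=2\pi/n\le4L\delta$.

If arcs $j\ne k$ are $m$ steps apart around the circle, two stimuli on them are at distance at most

$$(m+1)h\le8mL\delta\le8|\theta_j-\theta_k|.$$

By eq. S5, the weighted area $W'$ of the staircase satisfies

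$$4\pi W'\le h^2\left(64\cdot8n\delta^2+nh^2/2\right)\le C\delta^3.$$

Eq. 4 follows by taking infima. ∎

### Proof of Theorem 3

Write $D(\Delta)=\|s(\theta+\Delta)-s(\theta)\|\le\sqrt J|\Delta|$. Under $P_\theta$, the law of the process $\Delta\mapsto\log(p_{\theta+\Delta}/p_\theta)$ depends only on $D$. Let the optimal decoder break ties by moving clockwise from a uniform random point. Its error distribution is then the same at every stimulus. Theorem 1 therefore applies with $\delta^2=\mathrm{MMSE}$ and gives the lower bound in eq. 5.

*Upper bound.* We show that the posterior density satisfies

$$\mathrm E_\theta\,\pi(\theta+\Delta\mid y)=\int\frac{pp'}{\int p_\phi\,d\phi}\le3\sqrt J\,\mathrm{MDE}(\Delta), \tag{S7}$$

where $\theta'=\theta+\Delta$. A decoder that samples from the posterior then has error at most $6\sqrt JW$, which completes eq. 5.

Let $v$ be the average of $s(\theta+u)-s(\theta)$ over $|u|\le J^{-1/2}$. Then $\|v\|\le1/2$, and Jensen's inequality gives

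$$\int p_\phi(y)\,d\phi\ge2J^{-1/2}\,p(y)\,e^{\langle y-s,v\rangle-1/6}.$$

Next,

$$\langle s'-s,\ s(\theta+u)+s(\theta-u)-2s\rangle=D(\Delta)^2+D(u)^2-\tfrac12D(\Delta+u)^2-\tfrac12D(\Delta-u)^2.$$

This is nonnegative. Indeed, the squared diagonals of a quadrilateral sum to at most its squared sides, and we apply this to the means at $\theta,\theta+u,\theta+u+\Delta,\theta+\Delta$. Thus $\langle s'-s,v\rangle\ge0$.

Because $\omega$ decreases with $|\xi|$, we have $\mathrm E\,e^{t\xi}=\mathrm E\cosh(t\xi)\le e^{t^2/2}$. By eq. S1, $e^{-\langle y-s,v\rangle}$ therefore has mean at most $e^{1/8}$ under the overlap law. So the region $p\ge p'$ contributes at most $e^{7/24}\sqrt J\,\mathrm{MDE}(\Delta)$ to eq. S7. The other region obeys the same bound, and $2e^{7/24}<3$.

For eq. 6, put $d(x)=D(x/\sqrt J)$ and $m(x)=Q(d(x)/2)$. The function $d$ is 1-Lipschitz, and $m(x)\ge Q(|x|/2)$. Moreover $\Lambda=\int_0^{\pi\sqrt J}x^2m(x)\,dx$.

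*Sufficiency.* Suppose that $\Lambda\to\Lambda_0$. Then $\int_0^{\pi\sqrt J}x^2[m(x)-Q(x/2)]\,dx\to0$. It follows that $d(x)\to|x|$ locally uniformly, and that

$$\lim_{K\to\infty}\limsup\int_K^{\pi\sqrt J}x^2m(x)\,dx=0. \tag{S8}$$

The vectors $v_x=s(\theta+x/\sqrt J)-s(\theta)$ satisfy $\langle v_x,v_{x'}\rangle\to xx'$ locally uniformly. Put $\zeta=\langle z,v_1\rangle/\|v_1\|$, which is standard normal. The difference between $p_{\theta+x/\sqrt J}/p_\theta$ and $e^{x\zeta-x^2/2}$ then tends to zero in mean, locally uniformly in $x$.

By eqs. S7 and S8, large $|x|$ contribute negligibly to the mass and the first two moments of the posterior of $x$. Hence the expected posterior second moment tends to $\mathrm E(1+\zeta^2)=2$, and the posterior mean minus $\zeta$ tends to zero in probability. By Fatou's lemma, the expected posterior variance has limit superior at most 1. This variance bounds the least posterior loss on the rescaled circle, so $\limsup J\cdot\mathrm{MMSE}\le1$.

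For the matching bound, let $\eta\in(-\pi,\pi]$ be the signed error. Let $\zeta_0=\langle z,ds/d\theta\rangle/\sqrt J$ be the normalized score. Differentiating the constant function $\theta\mapsto\mathrm E_\theta\sin(\hat\theta-\theta)$ gives

$$\mathrm E\left[\zeta_0\sqrt J\sin\eta\right]=\mathrm E\cos\eta\ge1-\mathrm{MMSE}/2. \tag{S9}$$

By the Cauchy–Schwarz inequality, $\liminf J\cdot\mathrm{MMSE}\ge1$ whenever $J\to\infty$.

*Necessity.* Suppose that $J\cdot\mathrm{MMSE}\to1$. Eq. S9 gives $\mathrm E(\sqrt J\sin\eta-\zeta_0)^2\to0$. Since $\eta\to0$ in probability, $\sqrt J\eta$ converges in law to a standard normal variable. Its second moment also converges to 1, so $J\eta^2$ is uniformly integrable.

Choosing the stimulus nearer to $\hat\theta$ is a valid discrimination rule. For each $x>0$ it shows that $\limsup m(x)\le Q(x/2)$, and hence $m(x)\to Q(x/2)$. Eq. S6 with $\Delta_0=K/\sqrt J$, together with uniform integrability, gives eq. S8. Bounded convergence on $[0,K]$ now yields $\Lambda\to\Lambda_0$. ∎

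### Proof of Corollary 1

Put $x=\Gamma w$ and $G(u)=\int(g(v+u)-g(v))^2dv$. Then $D(\Delta)^2=xG(\Delta/w)$. We have $G(u)=8$ for $u\ge1$. On $(0,1]$, the ratio $G(u)/u^2$ is bounded away from zero, and it tends to $G_0=\int g'^2$ as $u\to0$. Thus $J=G_0\Gamma^2/x$, and the pedestal is $P=Q(\sqrt{2x})$.

Let $q=0$ or $q=2$. As $x\to\infty$, dominated convergence gives

$$\int_0^\pi\Delta^q\,\mathrm{MDE}(\Delta)\,d\Delta=(1+o(1))\,J^{-(q+1)/2}\int_0^\infty u^qQ(u/2)\,du+P\int_w^\pi\Delta^q\,d\Delta.$$

Fix a small $\varepsilon>0$ and compare with $x_1=(q+1+\varepsilon/2)\log\Gamma$. At $x_1$ the second term is negligible and the total is $\Gamma^{-(q+1)+o(1)}$. For $x\le(q+1-\varepsilon)\log\Gamma$, the pedestal term alone is larger by a power of $\Gamma$. For $x\ge(q+1+\varepsilon)\log\Gamma$, the first term alone is larger by a fixed factor. This determines $w_{\mathrm{IMDE}}$ and $w_W$.

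At $x_1=(3+\varepsilon/2)\log\Gamma$ we have $\Lambda\to\Lambda_0$, so Theorem 3 gives $\mathrm{MMSE}\sim x_1/(G_0\Gamma^2)$. For $x\ge(3+\varepsilon)\log\Gamma$, eq. S9 gives a larger error. For $x\le(3-\varepsilon)\log\Gamma$, so does the bound $\mathrm{MMSE}\ge cP^{2/3}$ from Theorem 1. At $x\sim\log\Gamma$, the same bound equals $\Gamma^{-2/3-o(1)}$. ∎

### Proofs of Theorem 4 and Corollary 2

As in Theorem 1, we may assume $L\delta\le1$. Average the Poisson version of eq. S5 over the random set $S$ used there. This gives $W\le(2h)^3/6+C_\varepsilon h\delta^{2-\varepsilon}$, which is the first claim. The proof of Theorem 2(b), with the Poisson version of eq. S5, gives the second. Theorem 2(a) supplies the matching upper bound. ∎

For the corollary, put $d=(\sqrt{f_1}-\sqrt{f_0})^2$. It suffices to show that $W^*=\exp[-(1+o(1))NTd/4]$.

For the upper bound, assign the rates $f_0,f_1$ by independent fair coins for each neuron and each of $n$ equal arcs. For stimuli on different arcs, the mean of $\int\sqrt{pp'}$ is

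$$\left(\tfrac12+\tfrac12e^{-Td/2}\right)^N=\exp[-(1+o(1))NTd/4].$$

Pairs on the same arc contribute nothing in the limit $n\to\infty$.

For the lower bound, write $f_i=f_0+w_i(f_1-f_0)$ with $w_i(\theta)\in[0,1]$. Realize the count of neuron $i$ by a spike train with rate $f_1$ during the first fraction $w_i$ of the window and rate $f_0$ afterwards. Revealing these trains can only lower the MDE.

The rates for two stimuli then differ in one direction for a total time $u=T\sum_i(w_i-w_i')_+$, and in the other for $u'=T\sum_i(w_i'-w_i)_+$. Extending both times to a common value $u_0\ge\max(u,u')$ can only lower the MDE further. By Chernoff's theorem, the resulting symmetric test has error $\exp[-(1+o(1))u_0d]$ as $u_0\to\infty$.

Fix an integer $m$. There is a set of stimuli of length at least $2\pi/m$ on which $\sum_iw_i$ varies by at most $N/m$. For independent stimuli from this set, $|u-u'|\le NT/m$ and $\mathrm E(u+u')\le NT/2$. By Markov's inequality, a fraction at least $1/(m+1)$ of these pairs satisfy

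$$\max(u,u')\le u_0:=\left(1+\tfrac1m\right)\left(\tfrac14+\tfrac1{2m}\right)NT.$$

The integral of $|\theta-\theta'|^2$ over these pairs has a positive lower bound depending only on $m$. Let $NT\to\infty$ and then $m\to\infty$. ∎

### The ON and OFF codes

In both codes, stimuli on different arcs differ in two neurons, with means $(A,0)$ and $(0,A)$. Their MDE is $e^{-A}/2$. In the ON code a single spike identifies the arc, so $\mathrm{MMSE}\le(2\pi/N)^2+\pi^2e^{-A}$.

Now take a staircase of the OFF code with MMSE $\delta^2$. Let $w_j$ be the probability of the arc on which neuron $j$ has rate zero. Positions within this arc cannot be distinguished, so $\delta^2\ge\sum_jw_j^3$. Arcs with $w_j\le2\delta$ therefore have total probability at least $3/4$.

The posterior is uniform on the arcs of the neurons that did not fire. Let $\theta$ lie in arc $j$ and $\theta'$ in arc $k$. By Jensen's inequality, the expected ratio of posterior to prior at $\theta'$ is at least $e^{-A}/(w_j+w_k+e^{-A})$. A posterior sample has mean squared error at most $4\delta^2$. Restricting to pairs with $w_j,w_k\le2\delta$ gives

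$$\delta^2\ge\frac{ce^{-A}}{4\delta+e^{-A}},$$

and hence $\delta^2\ge ce^{-2A/3}$. ∎

## SI Discussion

### Bounds from hypothesis testing

The binary Ziv–Zakai bound is linear in the neurometric function and holds for all noise models (4, 5). The ON code shows that its order $P$ cannot be improved in that generality. Theorem 1 gains a factor of order $1/\delta$ in the probability of large errors by using the Gaussian structure. Versions of the Ziv–Zakai bound with many hypotheses (5) require multiple-choice error probabilities, whereas eq. 2 needs only pairs.

### Optimal modulation

Theorem 2(a) is a randomized form of the classical balance between quantization errors and threshold errors (6). The new direction is the converse.

The closest earlier result is that of Burnashev (7). He determined the exponential rate of the least mean squared error over all signals of given energy in white noise. It is two thirds of the pairwise rate for orthogonal signals, and his lower bound is accurate to a power of the energy (see ref. 11). Burnashev and Kutoyants (12) found the corresponding rate for peak-limited Poisson signals without a baseline. These results concern the optimum under one specific constraint. Theorem 1 holds for each individual Gaussian code, and Theorem 2 holds for every closed family, both with absolute constants. Corollary 2 treats a positive baseline at low contrast.

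For Poisson bump codes, Kim et al. (3) obtained an optimal width of order $\log N/N$ by a heuristic argument and simulations.

### Methods of proof

Tilted response laws and changes of measure come from the sphere-packing method (13). The posterior identity in Lemma 1 is the pathwise form of Duncan's formula (14). Eq. S9 is the van Trees argument on the circle (15). The reduction to two-level spike trains in Corollary 2 follows Wyner (16).
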